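\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\xbf}{\mathbf x}
\newcommand{\zbf}{\mathbf z}
\newcommand{\cbf}{\mathbf c}
\newcommand{\bbf}{\mathbf b}
\newcommand{\gbf}{\mathbf g}
\newcommand{\calB}{\mathcal B}
\newcommand{\calE}{\mathcal E}
\newcommand{\calW}{\mathcal W}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Distributed Accelerated Newton Method with\\ Optimal Network-Independent Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
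We study distributed personalized optimization, in which $N$ nodes with $\mu$-strongly convex costs and $L$-Lipschitz Hessians are coupled by a quadratic penalty of weight $1/\beta$. Let $G_0$ be the largest norm of a local component of the initial gradient, and let $Q=LG_0/\mu^2$. The DINAS method of Jakoveti\'c, Kreji\'c and Malaspina enters its quadratic phase after $O(Q)$ iterations on any network. We introduce DANTE (Distributed Accelerated Newton method with Triggered Evaluations). It reduces the gradient to $\eps$ at every node with $O(Q^{2/7}+\log\log(1/\eps))$ gradient and Hessian evaluations per node, arranged in $O(Q^{1/3}+\log\log(1/\eps))$ parallel rounds, and with $O((1+1/(\beta\mu))\log(G_0/\eps))$ exchanges of vectors between neighbors. These bounds do not depend on the size or topology of the network. We prove that, among such bounds for deterministic methods, the first two are optimal, and so is the third when $\beta\mu\le1$. In particular, the optimal exponent for rounds over networks is $1/3$, whereas on a single node it is $2/7$. The method adapts to unknown $\mu$ and $L$ at an additive logarithmic cost in evaluations.
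\end{abstract}

\section{Introduction}

Let $N$ nodes be linked by an undirected network with edge set $\calE$, and let node $i$ own a cost $f_i:\R^n\to\R$. The subject of this paper is the personalized optimization problem
\begin{equation}\label{eq:problem}
\min_{\xbf=(x_1,\dots,x_N)}\ \Phi(\xbf)=\sum_{i=1}^N f_i(x_i)+\frac1{2\beta}\sum_{\{i,j\}\in\calE}w_{ij}\|x_i-x_j\|^2 ,
\end{equation}
where $\beta>0$ and the $w_{ij}$ are positive weights. Every node fits its own model $x_i$, and the penalty lets it profit from the data of its neighbors \cite{DJAM,Sadiev}. For small $\beta$, problem \eqref{eq:problem} also approximates the consensus problem $\min_y\sum_i f_i(y)$. Since each node uses its own model, it is natural to require accuracy at every node, and to ask that the effort per node stay bounded as the network grows. We assume that the $f_i$ are $\mu$-strongly convex with $L$-Lipschitz Hessians. For a starting point $\xbf^0$ we put
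\begin{equation}\label{eq:QK}
G_0=\max_i\|\nabla_{x_i}\Phi(\xbf^0)\|,\qquad Q=\frac{LG_0}{\mu^2},\qquad K=1+\frac1{\beta\mu}.
\end{equation}

We begin with methods designed for \eqref{eq:problem}. Almeida and Xavier \cite{DJAM} analyze a Jacobi method with exact local minimizations. Sadiev et al.\ \cite{Sadiev} give first order methods with nearly optimal gradient and communication complexity in the Euclidean norm. The Newton-type methods in \cite{NN,MW} converge linearly. The work closest to ours is that of Jakoveti\'c, Kreji\'c and Malaspina \cite{DINAS}. Their method DINAS combines inexact Newton directions with the adaptive step size of \cite{PT}. Their main result \cite[Theorem 4.1]{DINAS} gives global convergence with $O(Q)$ damped steps, and suitable forcing terms then give quadratic convergence. This count involves neither $N$ nor the topology nor $\beta$. With a fixed forcing term, the corresponding communication bound for the damped phase is $O(KQ)$, and each iteration also computes a network-wide maximum.

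Second order methods for the consensus problem include \cite{DAN,Daneshmand,Hu,Agafonov}. Among these, Agafonov et al.\ \cite{Agafonov} recover the rate of the accelerated cubic Newton method by averaging iterates, gradients and Hessians. Such methods rely on a common decision variable, which \eqref{eq:problem} does not have.

On a single machine the complexity is well understood. Let $D$ bound the Euclidean distance from the starting point to the solution. Cubic regularization \cite{NP} with acceleration \cite{Nesterov} reaches the quadratic phase in $O((LD/\mu)^{1/3})$ steps. The Monteiro--Svaiter scheme \cite{MS}, in the refined forms of \cite{Carmon,KG} and with restarts, needs $O((LD/\mu)^{2/7})$ steps, and this is optimal \cite{ASS}. One can apply these methods to $\Phi$. However, $D$ can be as large as $\sqrt N G_0/\mu$, so the resulting bound is $O(N^{1/7}Q^{2/7})$ evaluations per node, even if communication is free.

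Thus the best bound that we know for reaching the quadratic phase is $O(\min\{Q,N^{1/7}Q^{2/7}\})$ evaluations per node. One has had to choose between acceleration and independence of the network.

\medskip\noindent\textbf{Contributions.}
We show that both can be had, and we determine the optimal bounds. For known $\mu$ and $L$, our method DANTE reduces the gradient to $\eps$ at every node with
\[
\begin{array}{ll}
O\big(Q^{2/7}+\log\log\frac{\mu^2}{L\eps}\big)&\text{gradient and Hessian evaluations at each node},\\[3pt]
O\big(Q^{1/3}+\log\log\frac{\mu^2}{L\eps}\big)&\text{parallel rounds of such evaluations},\\[3pt]
O\big(K\log\frac{G_0}{\eps}\big)&\text{rounds of vector messages between neighbors}
\end{array}
\]
(Theorem \ref{th:main}). Like DINAS, it converges globally, has a quadratic local rate, sends no matrices, and can run without knowing $\mu$ and $L$. We prove matching lower bounds for deterministic methods, the third for $\beta\mu\le1$ (Theorem \ref{th:lower} and Remark \ref{rem:loglog}). The lower bound of order $Q^{1/3}$ on rounds holds on binary trees even with unlimited communication. So the work of each node can be kept at the single-machine optimum, but the number of sequential rounds cannot.

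The main idea is to accelerate each node separately. A node decides on its own when to refresh its Taylor model, and it satisfies an energy inequality whatever its neighbors send. A maximum principle then combines these inequalities without summing over the nodes.

Several ingredients are borrowed. The contracted Taylor models come from \cite{DN,Doikov} and the extragradient correction from \cite{MS}. Cutting a step short is related to the momentum damping of \cite{Carmon}, and a fixed schedule with amortized counting appears in \cite{KG}. Averaging several solutions obtained from one frozen model is in the spirit of gradient sliding \cite{Lan}. Raising a proximal coefficient according to observed quantities is in the spirit of \cite{AdaGrad}. Our lower bounds use the cubic links and the resisting oracle of \cite{ASS}.

Section 2 sets up the model and Section 3 describes DANTE. Section 4 contains the upper bounds and Section 5 the lower bounds. Section 6 lists limitations and open questions.

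\section{Model and preliminaries}

We write $\|\cdot\|$ for the Euclidean and spectral norms. Our assumptions follow \cite{DINAS}, but we need no upper bound on the Hessians.

\begin{assumption}\label{A1}
The network is undirected and connected, with a self-loop at each node.
\end{assumption}

\begin{assumption}\label{A2}
The matrix $W=[w_{ij}]$ is symmetric and nonnegative, its rows sum to one, and $w_{ij}>0$ exactly when $\{i,j\}\in\calE$.
\end{assumption}

\begin{assumption}\label{A3}
Each $f_i$ is twice continuously differentiable, and there are $\mu,L>0$ such that $\nabla^2f_i(y)\succeq\mu I$ and $\|\nabla^2f_i(y)-\nabla^2f_i(z)\|\le L\|y-z\|$ for all $y,z\in\R^n$.
\end{assumption}

Let $\calW=W\otimes I_n$, let $\xbf^*$ be the solution of \eqref{eq:problem}, and let $\gbf=\nabla\Phi$. The blocks of $\gbf$ are
\[
g_i(\xbf)=\nabla f_i(x_i)+\frac1\beta\Big(x_i-\sum_jw_{ij}x_j\Big).
\]
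Errors are measured in the block norm $\|\xbf\|_\infty=\max_i\|x_i\|$, for which the following maximum principle holds.

\begin{lemma}\label{le:max}
Let \ref{A1}--\ref{A3} hold, and let $\xbf,\bbf\in\R^{nN}$ satisfy $\ip{b_i}{x_i-x_i^*}\ge0$ for all $i$. Then $\mu\|\xbf-\xbf^*\|_\infty\le\|\gbf(\xbf)+\bbf\|_\infty$.
\end{lemma}
\begin{proof}
Put $u_j=x_j-x_j^*$ and choose $i$ with $\|u_i\|$ largest. Then $\ip{u_i-\sum_jw_{ij}u_j}{u_i}\ge0$. Since $g_i(\xbf^*)=0$, strong convexity gives $\ip{g_i(\xbf)+b_i}{u_i}\ge\mu\|u_i\|^2$.
\end{proof}

In \cite{DINAS}, $\|\cdot\|_\infty$ is the coordinatewise maximum norm, which agrees with ours for $n=1$. The analysis there uses the estimate $\|(\nabla^2\Phi)^{-1}\|_\infty\le1/\mu$. For $n>1$ this can fail in the coordinatewise norm, but it holds in the block norm by the argument above. We therefore read the results of \cite{DINAS} in the block norm.

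We count three resources. An \emph{oracle call} at node $i$ returns $f_i$, $\nabla f_i$ and $\nabla^2f_i$ at one point. In an \emph{oracle round}, any set of nodes make one call each, in parallel. In a \emph{communication round}, each node sends one vector in $\R^n$ to its neighbors. Network-wide maxima of scalars, which can be computed by flooding as in \cite{DINAS}, are counted separately. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

Finally, let $\rho_i(y,x)=\nabla f_i(x)-\nabla f_i(y)-\nabla^2f_i(y)(x-y)$. Given an estimate $\ell$ of $L$, the \emph{Taylor test} at $(y,x)$ checks whether
\begin{equation}\label{eq:test}
\|\rho_i(y,x)\|\le\frac\ell2\|x-y\|^2 .
\end{equation}
It cannot fail if $\ell\ge L$.

\section{Algorithm DANTE: Personalized distributed optimization}

The method is a sequence of \emph{stages}. A stage receives a center $\cbf$, an estimate $R$ of $\|\cbf-\xbf^*\|_\infty$, and estimates $m,\ell$ of $\mu,L$. It returns a point $\cbf^+$. In every stage we put
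\[
q=\frac{\ell R}{m},\qquad B=\Big\lceil\frac4{\beta m}\Big\rceil .
\]
If $q>1/8$ we run an accelerated stage, whose purpose is to halve $R$. Otherwise we run a Newton stage.

\subsection{The accelerated stage}

Let $h_i=f_i-\frac m2\|\cdot\|^2$ and $\calB_i=\{z:\|z-c_i\|\le R\}$. It is convenient to describe the stage in a virtual time $t\in[0,1)$, during which node $i$ generates a piecewise constant function $z_i(t)\in\calB_i$.

Communication takes place at the times $b/B$, $b=0,\dots,B-1$. At time $0$ node $j$ sends $c_j$, and later it sends the average of $z_j$ over the slot that has just ended. Thus node $i$ knows
\begin{equation}\label{eq:p}
p_i(t)=\begin{cases}\sum_jw_{ij}c_j,&0\le t<\frac1B,\\[3pt]
\sum_jw_{ij}\,B\int_{(b-1)/B}^{b/B}z_j(t')\,dt',&\frac bB\le t<\frac{b+1}B,\quad b\ge1.\end{cases}
\end{equation}

Oracle calls are allowed only on a second grid $t_0,\dots,t_T$. We set
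\[
T=\lceil80q^{1/3}\rceil,\qquad t_s=(s/T)^3,\qquad J_1=\lfloor T^{1/7}\rfloor,\qquad J_2=1 .
\]
Each node divides $[0,1)$ into its own \emph{blocks}, with endpoints on this grid. In a block it holds an anchor $v$ and two models, indexed by $r=1,2$:
\[
\phi_r(z)=\ip{\nabla h_i(y_r)}{z}+\frac{\tau_r}2\ip{\nabla^2h_i(y_r)(z-v)}{z-v}+\frac{\ell\tau_r^2}3\|z-v\|^3 .
\]
The points $y_r$ and the numbers $\tau_r\in(0,1]$ are specified below. Model 1 is meant to last for $J_1$ cells of the grid. Model 2 is a reserve that carries the node to the next grid time if model 1 expires early. While model $r$ is in use,
\begin{equation}\label{eq:z}
z_i(t)=\arg\min_{z\in\calB_i}\Big\{\phi_r(z)+\frac m2\|z\|^2+\frac1{2\beta}\|z-p_i(t)\|^2\Big\},\qquad
\lambda(t)=\ell\tau_r^2\|z_i(t)-v\|.
\end{equation}
This subproblem is strongly convex for every $m>0$, since the Hessian of its quadratic part is $\tau_r\nabla^2f_i(y_r)+((1-\tau_r)m+1/\beta)I$.

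\begin{alg}[Accelerated stage, at node $i$]\label{alg:acc}
Set $s=0$, $x=v=c_i$ and $\gamma=m/4$. While $s<T$, run the following block.
\begin{enumerate}
\item For $r=1,2$, set $\tau_r=\min\{1,24J_r/s\}$, with $\tau_r=1$ if $s=0$. Call the oracle at $y_r=(1-\tau_r)x+\tau_rv$.
\item Let $s'=\min\{s+J_1,\max\{2s,1\},T\}$. Use model 1 on $I_1=[t_s,\hat t)$, where $\hat t$ is the first time at which $\int_{t_s}^{\hat t}\lambda\,dt=\gamma/9$ or $\hat t=t_{s'}$. If the first condition holds, call the block \emph{interrupted}.
\item Let $s^+$ be the least index with $t_{s^+}\ge\hat t$. Use model 2 on $I_2=[\hat t,t_{s^+})$. Put $I=I_1\cup I_2$ and $a_r=|I_r|$.
\item For each $r$ with $a_r>0$, compute
\[
\bar z_r=\frac1{a_r}\int_{I_r}z_i\,dt,\qquad \tilde x_r=(1-\tau_r)x+\tau_r\bar z_r,\qquad e_r=\rho_i(y_r,\tilde x_r),
\]
and record the result of the Taylor test at $(y_r,\tilde x_r)$.
\item Compute $d=\int_I\lambda(z_i-v)\,dt-\sum_ra_re_r$ and $E=\int_I\lambda\|z_i-v\|^2dt$. With $\Pi$ the projection onto $\calB_i$, set
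\[
x^+=\frac{t_sx+\sum_ra_r\bar z_r}{t_{s^+}},\qquad v^+=\Pi\Big(v+\frac d\gamma\Big),\qquad\gamma^+=\gamma+\frac E{8R^2}.
\]
Replace $(s,x,v,\gamma)$ by $(s^+,x^+,v^+,\gamma^+)$.
\end{enumerate}
Return $c_i^+=x$, which equals $\int_0^1z_i\,dt$.
\end{alg}

Here and below, terms with $a_r=0$ are omitted. The function $z_i$ changes only when a message arrives or the model changes. Hence all integrals are finite sums, and $\hat t$ is found by solving a scalar linear equation. A block makes at most four oracle calls, two at each endpoint. The whole stage therefore takes at most $4T$ oracle rounds and $B$ communication rounds.

\subsection{The Newton stage and the adaptive method}

Near the solution we apply block Jacobi sweeps to the Newton system, as in the second linear solver of \cite{DINAS}. We add a ball constraint, which protects against a poor estimate $\ell$. We also average the last $B$ sweeps, which avoids a term $K\log K$ in the communication cost.

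\begin{alg}[Newton stage, at node $i$]\label{alg:newton}
Let $S=\lceil\ln(1/q)/\ln(1+\beta m)\rceil$ and $z_i^0=c_i$.
\begin{enumerate}
\item Call the oracle at $c_i$. For $s=1,\dots,S+B$, let $z_i^s$ minimize
\[
\ip{\nabla f_i(c_i)}{z}+\frac12\ip{\nabla^2f_i(c_i)(z-c_i)}{z-c_i}+\frac1{2\beta}\Big\|z-\sum_jw_{ij}z_j^{s-1}\Big\|^2
\]
subject to $\|z-c_i\|\le2R$.
\item Return $c_i^+=\frac1B\sum_{s=S+1}^{S+B}z_i^s$. Compute $g_i(\cbf^+)$ and record the result of the Taylor test at $(c_i,c_i^+)$.
\end{enumerate}
\end{alg}

\begin{alg}[DANTE]\label{alg:main}
The input is $\xbf^0$, estimates $m_0,\ell_0>0$, and a tolerance $\eps\ge0$. Set $k=0$, $m=m_0$ and $\ell=\ell_0$.
\begin{enumerate}
\item Let $G_k=\|\gbf(\xbf^k)\|_\infty$. Stop if $G_k\le\eps$. Otherwise set $\cbf=\xbf^k$ and $R=G_k/m$.
\item Let $q=\ell R/m$. Run Algorithm \ref{alg:acc} if $q>1/8$, and Algorithm \ref{alg:newton} otherwise.
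\item If a Taylor test failed at some node, double $\ell$ and go to Step 2.
\item If the stage was accelerated, set $\cbf=\cbf^+$, halve $R$, and go to Step 2.
\item If $\|\gbf(\cbf^+)\|_\infty>3\ell R^2$, halve $m$ and go to Step 1.
\item Set $\xbf^{k+1}=\cbf^+$, increase $k$ by one, and go to Step 1.
\end{enumerate}
\end{alg}

A stage is \emph{rejected} if it leads to a change of $\ell$ or $m$, and \emph{accepted} otherwise. The decisions above need $O(1)$ scalar maxima per stage.

\section{Convergence analysis of DANTE}

Assumptions \ref{A1}--\ref{A3} are in force throughout this section. We first show that the accelerated stage is well defined and that each node runs few blocks. This holds whether or not the estimates $m,\ell,R$ are correct.

\begin{lemma}\label{le:blocks}
At every node, Algorithm \ref{alg:acc} has the following properties.
\begin{enumerate}[i)]
\item In each block, $s<s^+\le s'$ and $\int_I\lambda\,dt\le2\gamma/9$. Moreover, for $r=1,2$,
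\begin{equation}\label{eq:lengths}
a_r\frac{1-\tau_r}{\tau_r}\le\frac{t_s}2,\qquad \ell a_r\tau_r^2\le\frac{J_r^3m}{72R}.
\end{equation}
\item The number of blocks is at most $14\,T^{6/7}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $v$ and $z_i(t)$ lie in $\calB_i$, we have $\lambda\le2R\ell\tau_r^2$ on $I_r$. Thus $t_s<\hat t\le t_{s'}$, and $s<s^+\le s'$.

Suppose $s\ge1$. Then $s'\le2s$, so each grid cell in $[t_s,t_{s'}]$ has length at most $12s^2/T^3$. The interval $I_r$ is covered by at most $J_r$ such cells, so
\[
a_r\le12J_rs^2/T^3=12J_rt_s/s .
\]
If $\tau_r<1$, this gives $a_r/\tau_r\le t_s/2$. If $\tau_r=1$, the first inequality in \eqref{eq:lengths} is trivial. From $\tau_r\le24J_r/s$ we also get $a_r\tau_r^2\le6912J_r^3/T^3$. Both conclusions hold for $s=0$ as well, because then $\tau_r=1$ and $a_r\le T^{-3}$. The second inequality in \eqref{eq:lengths} follows from $T^3\ge80^3\ell R/m$ and $72\cdot6912<80^3$.

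In particular, $\int_{I_2}\lambda\,dt\le2R\ell a_2\tau_2^2\le m/36\le\gamma/9$. The integral over $I_1$ is at most $\gamma/9$ by construction. This proves i).

For ii), consider first the blocks that are not interrupted. At most $J_1$ of them start with $s<J_1$. Each of the others advances $s$ by $J_1$ or ends the stage. Since $T^{1/7}/2\le J_1\le T^{1/7}$, there are at most $J_1+T/J_1+1\le4T^{6/7}$ uninterrupted blocks.

Now let $\Gamma=J_1^3m/4$, so that $\ell a_1\tau_1^2\le\Gamma/(18R)$. In an interrupted block,
\[
\gamma/9=\int_{I_1}\lambda\,dt\le2R\ell a_1\tau_1^2\le\Gamma/9 ,
\]
and Jensen's inequality gives
\[
E\ge\ell\tau_1^2\int_{I_1}\|z_i-v\|^3dt\ge\frac{(\gamma/9)^3}{(\ell a_1\tau_1^2)^2}\ge\frac{4\gamma^3R^2}{9\Gamma^2}.
\]
Put $\omega=\Gamma^2/\gamma^2$. We have shown that in such a block $\omega\ge1$ and $\gamma^+\ge\gamma(1+\frac1{18\omega})$. Hence
\[
\omega^+\le\frac{\omega}{1+1/(9\omega)}=\omega-\frac{\omega}{9\omega+1}\le\omega-\frac1{10}.
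\]
The quantity $\omega$ starts at $J_1^6$, never increases, and stays positive. So at most $10J_1^6\le10T^{6/7}$ blocks are interrupted.
\end{proof}

Next comes the local energy inequality. Its proof uses no property of the incoming signal $p_i$. Write $\xi_i(t)=\nabla\phi_r(z_i(t))$, where $\phi_r$ is the model used by node $i$ at time $t$.

\begin{lemma}\label{le:energy}
Suppose that $m\le\mu$ and that node $i$ passes all its Taylor tests in Algorithm \ref{alg:acc}. Then, for every $u\in\calB_i$,
\[
\int_0^1\ip{\xi_i-\nabla h_i(u)}{z_i-u}\,dt\ge-\frac m8R^2 .
\]
\end{lemma}
\begin{proof}
We drop the index $i$. Since $m\le\mu$, the function $D(y)=h(y)-h(u)-\ip{\nabla h(u)}{y-u}$ is convex and nonnegative. Define
\[
V=t_sD(x)+\frac\gamma2\|v-u\|^2 .
\]
This quantity is nonnegative, and initially it is at most $mR^2/8$. It is therefore enough to show that, in each block, $A:=\int_I\ip{\xi-\nabla h(u)}{z-u}\,dt$ is at least $V^+-V$.

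On $I_r$ we have $\xi=M_r(z)+\lambda(z-v)$, where $M_r(z)=\nabla h(y_r)+\tau_r\nabla^2h(y_r)(z-v)$. Note that $\tilde x_r-y_r=\tau_r(\bar z_r-v)$, and that $\nabla h$ and $\nabla f$ have the same Taylor remainder. Hence
\begin{equation}\label{eq:er}
M_r(\bar z_r)=\nabla h(\tilde x_r)-e_r,\qquad\|e_r\|\le\frac{\ell\tau_r^2}2\|\bar z_r-v\|^2 .
\end{equation}
The map $z\mapsto\ip{M_r(z)-\nabla h(u)}{z-u}$ is a convex quadratic. Jensen's inequality on each $I_r$ gives
\begin{align}
A&\ge\sum_ra_r\ip{\nabla D(\tilde x_r)-e_r}{\bar z_r-u}+\int_I\lambda\ip{z-v}{z-u}\,dt\notag\\
&=\sum_ra_r\ip{\nabla D(\tilde x_r)}{\bar z_r-u}+\ip{d}{v-u}+E-\sum_ra_r\ip{e_r}{\bar z_r-v}.\label{eq:split}
\end{align}
We bound these terms in turn.

First, $\bar z_r-u=(\tilde x_r-u)+\frac{1-\tau_r}{\tau_r}(\tilde x_r-x)$. Convexity of $D$ and $D(u)=0$ give
\[
\ip{\nabla D(\tilde x_r)}{\bar z_r-u}\ge\frac1{\tau_r}D(\tilde x_r)-\frac{1-\tau_r}{\tau_r}D(x).
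\]
Therefore
\begin{align}
t_sD(x)+\sum_ra_r\ip{\nabla D(\tilde x_r)}{\bar z_r-u}
&\ge\Big(t_s-\sum_ra_r\frac{1-\tau_r}{\tau_r}\Big)D(x)+\sum_r\frac{a_r}{\tau_r}D(\tilde x_r)\notag\\
&\ge t_{s^+}D(x^+).\label{eq:Dpart}
\end{align}
In the last step, the coefficients are nonnegative by \eqref{eq:lengths} and sum to $t_{s^+}$. The corresponding combination of $x$ and the $\tilde x_r$ equals $t_sx+\sum_ra_r\bar z_r=t_{s^+}x^+$.

Second, \eqref{eq:er} and Jensen's inequality for $\|\cdot\|^3$ and $\|\cdot\|^2$ give
\begin{equation}\label{eq:errpart}
\sum_ra_r\|e_r\|\,\|\bar z_r-v\|\le\frac E2,\qquad\sum_ra_r\|e_r\|\le\frac12\int_I\lambda\|z-v\|\,dt .
\end{equation}
By the second of these bounds, the Cauchy--Schwarz inequality and Lemma \ref{le:blocks},
\[
\|d\|^2\le\frac94\Big(\int_I\lambda\|z-v\|\,dt\Big)^2\le\frac94E\int_I\lambda\,dt\le\frac{\gamma E}2 .
\]
The projection is nonexpansive and $\|v^+-u\|\le2R$, so
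\begin{equation}\label{eq:vpart}
\frac{\gamma^+}2\|v^+-u\|^2-\frac\gamma2\|v-u\|^2\le\ip{d}{v-u}+\frac{\|d\|^2}{2\gamma}+2R^2(\gamma^+-\gamma)\le\ip d{v-u}+\frac E2 .
\end{equation}
Substituting \eqref{eq:Dpart}, \eqref{eq:errpart} and \eqref{eq:vpart} into \eqref{eq:split} gives $A\ge V^+-V$.
\end{proof}

We now combine the local inequalities by a maximum principle for the time-integrated errors.

\begin{lemma}\label{le:halve}
Suppose that $m\le\mu$, that $\|\cbf-\xbf^*\|_\infty\le R$, and that all Taylor tests in Algorithm \ref{alg:acc} are passed. Then $\|\cbf^+-\xbf^*\|_\infty\le R/2$.
\end{lemma}
\begin{proof}
Let $u_i(t)=z_i(t)-x_i^*$, $Z_i=\int_0^1\|u_i\|^2dt$ and $p_i^*=\sum_jw_{ij}x_j^*$. Since $x_i^*\in\calB_i$, the optimality conditions for \eqref{eq:z} and \eqref{eq:problem} give
\[
\ip{\xi_i+mz_i+\tfrac1\beta(z_i-p_i)}{u_i}\le0,\qquad\nabla h_i(x_i^*)+mx_i^*+\tfrac1\beta(x_i^*-p_i^*)=0 .
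\]
Subtract the second relation, paired with $u_i$, from the first. Using $2\ip{p_i-p_i^*}{u_i}\le\|p_i-p_i^*\|^2+\|u_i\|^2$, we obtain
\begin{equation}\label{eq:vi}
\ip{\xi_i-\nabla h_i(x_i^*)}{u_i}+m\|u_i\|^2+\frac1{2\beta}\big(\|u_i\|^2-\|p_i-p_i^*\|^2\big)\le0 .
\end{equation}
By \eqref{eq:p} and Jensen's inequality, $\int_0^1\|p_i-p_i^*\|^2dt\le R^2/B+\sum_jw_{ij}Z_j$. Integrating \eqref{eq:vi} and applying Lemma \ref{le:energy} with $u=x_i^*$ gives
\[
mZ_i+\frac1{2\beta}\Big(Z_i-\sum_jw_{ij}Z_j\Big)\le\frac{mR^2}8+\frac{R^2}{2\beta B}\le\frac{mR^2}4 .
\]
At a node where $Z_i$ is largest, the term in parentheses is nonnegative. Hence $Z_j\le R^2/4$ for all $j$. Finally, $\|c_j^+-x_j^*\|^2\le Z_j$ by Jensen's inequality.
\end{proof}

\begin{lemma}\label{le:newton}
Suppose that $m\le\mu$, $q\le1/8$ and $\|\cbf-\xbf^*\|_\infty\le R$, and that all Taylor tests in Algorithm \ref{alg:newton} are passed. Then $\|\gbf(\cbf^+)\|_\infty\le3\ell R^2$.
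\end{lemma}
\begin{proof}
Let $z,z'$ solve the local subproblem for two values $p,p'$ of the neighbor average. Adding their optimality conditions gives $(\mu+1/\beta)\|z-z'\|^2\le\frac1\beta\ip{p-p'}{z-z'}$. So a sweep is a contraction in $\|\cdot\|_\infty$ with factor $1/(1+\beta m)$. Its fixed point is within $2R$ of $\zbf^0=\cbf$. By the choice of $S$, for all $s,s'\ge S$,
\begin{equation}\label{eq:close}
\|\zbf^s-\zbf^{s'}\|_\infty\le4qR,\qquad\|\zbf^s-\cbf^+\|_\infty\le4qR .
\end{equation}
There are multipliers $\nu_i^s\ge0$, which vanish unless $\|z_i^s-c_i\|=2R$, such that
\[
\nabla f_i(c_i)+\nabla^2f_i(c_i)(z_i^s-c_i)+\frac1\beta\Big(z_i^s-\sum_jw_{ij}z_j^{s-1}\Big)+\nu_i^s(z_i^s-c_i)=0 .
\]
Average over $s=S+1,\dots,S+B$, and let $b_i$ be the average of the last term. This yields
\begin{equation}\label{eq:resid}
\gbf(\cbf)+\nabla^2\Phi(\cbf)(\cbf^+-\cbf)+\bbf=\frac1{\beta B}\calW(\zbf^S-\zbf^{S+B}).
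\end{equation}
The right side has norm at most $4qR/(\beta B)\le qmR=\ell R^2$. By the Taylor tests, $\|\rho_i(c_i,c_i^+)\|\le2\ell R^2$ for all $i$. Hence $\|\gbf(\cbf^+)+\bbf\|_\infty\le3\ell R^2$.

It remains to show that $\bbf=0$. If $s>S$ and $\nu_i^s>0$, then \eqref{eq:close} gives
\[
\ip{z_i^s-c_i}{c_i^+-x_i^*}\ge2R\big(2R-\|c_i^+-z_i^s\|-\|c_i-x_i^*\|\big)\ge2R(R-4qR)\ge0 .
\]
So Lemma \ref{le:max} applies, and $\|\cbf^+-\xbf^*\|_\infty\le3\ell R^2/\mu\le3qR$. For $s>S$ it follows that $\|\zbf^s-\cbf\|_\infty\le4qR+3qR+R<2R$. Thus all the multipliers in $\bbf$ vanish.
\end{proof}

With $\bbf=0$, equation \eqref{eq:resid} says that $\cbf^+-\cbf$ is an inexact Newton step of full length.

We can now state the main result. Assumption \ref{A3} remains true if $L$ is increased or $\mu$ is decreased. We choose these constants so that $\ell_0\le L$, $m_0\ge\mu$ and $Q\ge1$, and we measure the quality of the initial estimates by
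\[
\chi=\lceil\log_2(L/\ell_0)\rceil+\lceil\log_2(m_0/\mu)\rceil .
\]

\begin{theorem}\label{th:main}
Let \ref{A1}--\ref{A3} hold with $\ell_0\le L$, $m_0\ge\mu$ and $Q\ge1$, where $Q$ and $K$ are given by \eqref{eq:QK}.
\begin{enumerate}[i)]
\item DANTE rejects at most $\chi$ stages, and its iterates satisfy
\begin{equation}\label{eq:rate}
G_{k+1}\le\min\Big\{\frac38G_k,\ \frac{24L}{\mu^2}G_k^2\Big\}.
\end{equation}
Once $G_k\le\mu^2/(64L)$, only Newton stages are run. For $\eps=0$, the iterates reach $\xbf^*$ or converge to it quadratically.
\item Let $0<\eps\le\mu^2/(4L)$ and $\Lambda=\log_2\log_2(\mu^2/(L\eps))$. Then DANTE stops at a point with $\|\gbf(\xbf^k)\|_\infty\le\eps$ and $\|\xbf^k-\xbf^*\|_\infty\le\eps/\mu$. It uses
\[
O(Q^{2/7}+\Lambda+\chi)\ \text{oracle calls at each node, in }\ O(Q^{1/3}+\Lambda+\chi)\ \text{oracle rounds}.
\]
\item For the same $\eps$, it uses $O\big((1+\chi)K(\chi+\log(G_0/\eps))\big)$ communication rounds and $O\big((1+\chi)\log(2Q)+\Lambda\big)$ scalar maxima.
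\end{enumerate}
\end{theorem}
\begin{proof}
i) Whenever $m\le\mu$, we have $\|\cbf-\xbf^*\|_\infty\le R$ on entering Step 2. Indeed, this holds after Step 1 by Lemma \ref{le:max}, Step 3 does not affect it, and Step 4 preserves it by Lemma \ref{le:halve}. By Lemma \ref{le:newton}, $m$ is therefore halved only when $m>\mu$. Likewise, $\ell$ is doubled only when $\ell<L$. So there are at most $\chi$ rejections, and at all times
\[
m>\mu/2,\qquad\ell<2L .
\]
Every stage has $mR\le G_k$, and hence $q\le\ell G_k/m^2\le8LG_k/\mu^2$. In particular $q\le1/8$ once $G_k\le\mu^2/(64L)$. An accepted accelerated stage halves $q$, so each new iterate is produced after finitely many stages. An accepted Newton stage gives
\begin{equation}\label{eq:accept}
G_{k+1}\le3\ell R^2=3q\,mR\le3qG_k ,
\end{equation}
which implies \eqref{eq:rate}. Quadratic convergence of $\xbf^k$ follows from Lemma \ref{le:max} and the Lipschitz continuity of $\gbf$ near $\xbf^*$.

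ii) Since $q>1/8$ in an accelerated stage, $T=O(q^{1/3})$. By Lemma \ref{le:blocks}, such a stage costs $O(q^{2/7})$ calls per node and $O(q^{1/3})$ oracle rounds. Let $\alpha\in\{2/7,1/3\}$. We claim that the sum of $q^\alpha$ over all accelerated stages is $O(Q^\alpha)$.

The rejected accelerated stages have $q\le4\ell G_0/\mu^2$, with distinct values $\ell=2^j\ell_0<2L$. They contribute a geometric sum of order $Q^\alpha$. While $m$ is fixed, $R$ never increases, by \eqref{eq:accept}, and each accepted accelerated stage halves it. The $j$-th accepted accelerated stage with a given $m$ therefore has
\begin{equation}\label{eq:qj}
\frac18<q\le2^{2-j}\,\frac{LG_0}{m^2}.
\end{equation}
Summing over $j\ge1$, and then over the values $m=m_0,m_0/2,\dots$, all of which exceed $\mu/2$, proves the claim.

By \eqref{eq:rate}, the quantity $24LG_k/\mu^2$ is at most $1/2$ after $O(\log(2Q))$ accepted Newton stages. From then on it is at most the square of its previous value. So there are $O(\log(2Q)+\Lambda+\chi)$ Newton stages, each with two calls per node. Since $\log(2Q)=O(Q^{2/7})$, both counts follow. The distance bound follows from Lemma \ref{le:max}.

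iii) By \eqref{eq:qj} there are $O((1+\chi)\log(2Q))$ accelerated stages. Together with the count of Newton stages, this bounds the number of scalar maxima. Each accelerated stage takes $B\le8K$ communication rounds, and $4Q\le G_0/\eps$. So these stages respect the stated communication bound.

A Newton stage takes $S+B+1=O(K\log(1/q))$ rounds, because $1/\ln(1+\beta m)\le1+1/(\beta m)$. If its radius was set in Step 4, then $q>1/16$. Otherwise $R=G_k/m$ with $G_k>\eps$, and
\[
q\ge\ell_0\eps/m_0^2\ge4^{-\chi}L\eps/\mu^2\ge4^{-\chi}\eps/G_0 .
\]
So any one Newton stage takes $O(K(\chi+\log(G_0/\eps)))$ rounds. We use this estimate for the rejected Newton stages and for the last accepted one. Each other accepted Newton stage has $G_{k+1}>\eps$. For these, \eqref{eq:accept} and $q\le1/8$ give $G_k/G_{k+1}\ge1/(3q)\ge q^{-1/3}$. Their values of $\log(1/q)$ thus sum to at most $3\log(G_0/\eps)$.
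\end{proof}

\begin{remark}\label{rem:known}
If $m_0=\mu$ and $\ell_0=L$, then $\chi=0$ and no test can fail. The proof of the complexity bounds uses only $\|\gbf(\xbf^k)\|_\infty\le G_k$ and \eqref{eq:accept}. So the nodes may start from any common bound $G_0\ge\|\gbf(\xbf^0)\|_\infty$ and set $G_{k+1}=3\ell R^2$. The method then needs no network-wide operation, and its total communication is $O(K\log(G_0/\eps))$ rounds.
\end{remark}

\begin{remark}
If all nodes start from the same point $y^0$, then $G_0=\max_i\|\nabla f_i(y^0)\|$. The oracle bounds are then uniform over all networks and all $\beta>0$.
\end{remark}

\section{Lower bounds for personalized distributed optimization}

Fix $\mu,L,G>0$ and let $Q=LG/\mu^2$. Call an instance \emph{admissible} if it satisfies \ref{A1}--\ref{A3} and $\|\gbf(0)\|_\infty\le G$. We consider deterministic methods that know $W,\beta,\mu,L,G$, learn about the costs through oracle calls at arbitrary points, and output a point $\hat\xbf$.

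\begin{theorem}\label{th:lower}
Let $k\ge1$ be an integer.
\begin{enumerate}[i)]
\item Let $k\le Q^{2/7}/9$, $N=1$ and $n\ge5k+1$. Every method that makes at most $k$ oracle calls has $\|\hat\xbf-\xbf^*\|_\infty\ge G/(10\mu)$ on some admissible instance.
\item Let $k\le Q^{1/3}/500$. There are a binary tree with weights $W$, a value of $\beta$ and a dimension $n$ with the following property. Every method that uses at most $k$ oracle rounds, with any amount of communication, has $\|\hat\xbf-\xbf^*\|_\infty\ge G/(15\mu)$ on some admissible instance.
\item Let $\beta>0$ and $n=1$. There is a binary tree with weights $W$ with the following property. Every method in which node $i$ outputs $\hat x_i$ after at most $k$ communication rounds has $\|\hat\xbf-\xbf^*\|_\infty\ge\frac G{2\mu}\exp(-4\beta\mu(k+1))$ on some admissible instance. This holds for any number of oracle calls and any message size.
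\end{enumerate}
\end{theorem}

Part i) adapts the construction of \cite{ASS}, which is parametrized by the initial distance, so that the initial gradient is controlled too. Part iii) is a locality argument of the usual kind; compare \cite{Sadiev}. The main new statement is ii). In all three parts we prescribe the solution first and then build costs that produce it.

Let $\psi$ be the $C^2$ function with $\psi(s)=0$ for $s\le0$ and $\psi''(s)=2\min\{s,1\}$ for $s\ge0$. For vectors $F,X$ with $\ip FX>0$, define the \emph{link}
\[
\Psi_{F,X}(x)=\ip FX\,\psi\Big(\frac{\ip Fx}{\ip FX}\Big).
\]
It is convex, and $\nabla\Psi_{F,X}(X)=F$ because $\psi'(1)=1$. Its Hessian is bounded and has Lipschitz constant $2\|F\|^3/\ip FX^2$. Its value, gradient and Hessian vanish at every point orthogonal to $F$.

\begin{lemma}\label{le:resist}
Consider a family of instances indexed by orthonormal vectors $e_1,\dots,e_P\in\R^n$, where $P>2k$ and $n\ge P+(k+1)N$. Suppose that each $f_i$ is a sum of $\frac\mu2\|x\|^2$, a fixed multiple of $\ip{e_1}x$, and links. Suppose that in each link $F$ and $X$ have fixed coordinates with respect to $e_1,\dots,e_P$, and that $F$ lies in the span of at most three consecutive $e_l$. Then, for any method with at most $k$ oracle rounds, the vectors can be chosen so that every $\hat x_i$ is orthogonal to all $e_l$ with $l>2k$.
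\end{lemma}
\begin{proof}
We may assume that exactly $k$ rounds are used. When the queries of round $j$ have been posed, choose $e_{2j-1}$ and $e_{2j}$ orthogonal to all queries so far and to the earlier $e_l$. All later vectors will also be orthogonal to these queries. A link whose $F$ involves only indices $l\ge2j-1$ therefore contributes nothing to the answers in round $j$. In every other link, $F$ involves only indices $l\le2j$, and $\ip FX$ is a fixed number. So the answers are determined by $e_1,\dots,e_{2j}$. After round $k$ the output is determined. Choose the remaining vectors orthogonal to the earlier ones, to all queries, and to all $\hat x_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
i) Let $P=4k$, $r=G/(2\mu)$ and $\delta=rP^{-3/2}$, and prescribe the solution
\[
X=re_1+\delta\sum_{l=2}^P(P+1-l)e_l .
\]
Put $a_2=P^{-1/2}e_1-e_2$ and $a_l=e_{l-1}-e_l$ for $3\le l\le P$. Then $\ip{a_l}X=\delta$ for $2\le l\le P$. For these $l$, let $\sigma_l=\mu\sum_{j\ge l}\ip X{e_j}$, so that $0<\sigma_l\le\mu\delta P^2/2$. Define
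\[
f(x)=\frac\mu2\|x\|^2-\big(\mu r+P^{-1/2}\sigma_2\big)\ip{e_1}x+\sum_{l=2}^P\Psi_{\sigma_la_l,X}(x).
\]
The links contribute $\sum_l\sigma_la_l$ to $\nabla f(X)$. Since $\sigma_l-\sigma_{l+1}=\mu\ip X{e_l}$, with $\sigma_{P+1}=0$, we get $\nabla f(X)=0$. Also $\|\nabla f(0)\|\le\frac32\mu r\le G$.

The links have total Hessian $\sum_l(\sigma_l/\delta)\psi''(\ip{a_l}x/\delta)\,a_la_l^\top$. Each scalar coefficient has Lipschitz constant at most $\sqrt2\mu P^2/\delta$, and $\sum_la_la_l^\top\preceq4I$. So $\nabla^2f$ has Lipschitz constant at most $12\mu^2P^{7/2}/G$. This is at most $L$, because $12(4/9)^{7/2}<1$. The instance is thus admissible, and Lemma \ref{le:resist} gives
\[
\|\hat x-X\|^2\ge\delta^2\sum_{j=1}^{2k}j^2\ge\frac{\delta^2(2k)^3}3=\frac{r^2}{24}\ge\Big(\frac G{10\mu}\Big)^2 .
\]

For ii) and iii), take the complete binary tree of height $H$. Give each edge weight $1/4$, and put the remaining weight on the self-loops. Number the levels from $0$ (the leaves) to $H$ (the root), and let $\kappa=1/(4\beta)$. Every node at level $j$ receives the cost $\frac\mu2\|x\|^2+\tilde f_j(x)$, with $\tilde f_j$ convex. The point that equals $X_j$ at all nodes of level $j$ solves \eqref{eq:problem} if $\nabla\tilde f_j(X_j)=F_j$ for all $j$, where
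\begin{equation}\label{eq:F}
\begin{aligned}
F_0&=\kappa(X_1-X_0)-\mu X_0,\\
F_j&=\kappa(2X_{j-1}+X_{j+1}-3X_j)-\mu X_j\qquad(0<j<H),\\
F_H&=2\kappa(X_{H-1}-X_H)-\mu X_H .
\end{aligned}
\end{equation}
In both parts we take $\tilde f_0(x)=\ip{F_0}x$.

ii) The solution will rotate slowly through $2k+1$ orthogonal directions between the leaves and the root, while its norm decreases only by a constant factor. Set
\[
\theta=\frac\pi{40k},\qquad H=40k^2+1,\qquad\zeta=4\theta^2,\qquad\beta=\frac{\theta^2}{4\mu},\qquad r=\frac G{5\mu},
\]
so that $\kappa=\mu/\theta^2$. Let $U_0=e_1$. Let $U_1,\dots,U_H$ traverse, in steps of angle $\theta$, the $2k$ quarter circles that join $e_1,e_2,\dots,e_{2k+1}$ in this order. Thus $U_1=e_1$ and $U_H=e_{2k+1}$. Put $r_j=r\exp(-\zeta j)$ and $X_j=r_jU_j$. Since $\zeta H\le41\pi^2/400<\ln3$, we have $r/3\le r_j\le r$.

Consecutive $U_j$ have inner product at least $1-\theta^2/2$. Also $2\exp(\zeta)+\exp(-\zeta)\ge3+\zeta$ and $\zeta\le1$. For $0<j<H$, this gives
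\[
\frac{\ip{F_j}{X_j}}{r_j^2}\ge\kappa\Big((3+\zeta)\Big(1-\frac{\theta^2}2\Big)-3\Big)-\mu\ge\kappa(\zeta-2\theta^2)-\mu=\mu .
\]
At the root the same ratio is at least $2\kappa(\zeta-\theta^2)-\mu\ge\mu$. Hence $\ip{F_j}{X_j}\ge\mu r^2/9$ for all $j\ge1$, and we may take $\tilde f_j=\Psi_{F_j,X_j}$.

We check admissibility. Since $\|X_{j+1}-X_j\|\le r(\theta+\zeta)$,
\[
\|F_j\|\le3\kappa r(\theta+\zeta)+\mu r=\mu r(3/\theta+13)\le52k\mu r .
\]
The Lipschitz constant of each Hessian is therefore at most
\[
\frac{2(52k\mu r)^3}{(\mu r^2/9)^2}=810\cdot52^3\,\frac{k^3\mu^2}G\le(500k)^3\frac{\mu^2}G\le L .
\]
At the origin only the leaves have a nonzero gradient. Because $U_0=U_1$, the vector $F_0$ is a multiple of $e_1$, and $\|F_0\|\le(\kappa\zeta+\mu)r=G$.

Each $F_j$ lies in the span of at most three consecutive $e_l$. So Lemma \ref{le:resist} applies with $P=2k+1$ and $n=P+(k+1)N$. The output at the root is then orthogonal to $X_H=r_He_{2k+1}$, and its error is at least $r/3=G/(15\mu)$.

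iii) Let $H=k+1$, $\zeta=4\beta\mu=\mu/\kappa$ and $r=G/(2\mu)$. Put $X_j=\pm r\exp(-\zeta j)$, with one common sign. For $j\ge1$, \eqref{eq:F} gives $F_j=\sigma_jX_j$, where $\sigma_j\ge\kappa\zeta-\mu=0$ does not depend on the sign. Take $\tilde f_j(x)=\sigma_jx^2/2$ for $j\ge1$. Since $|F_0|\le(\kappa\zeta+\mu)r=G$, both signs give admissible instances. They differ only at the leaves, which are at distance $k+1$ from the root. After $k$ communication rounds the root has the same output in both instances. In one of them its error is at least $r\exp(-\zeta(k+1))$.
\end{proof}

\begin{remark}\label{rem:loglog}
By Lemma \ref{le:max}, each distance bound in Theorem \ref{th:lower}, multiplied by $\mu$, is a lower bound on $\|\gbf(\hat\xbf)\|_\infty$. In particular, part iii) forces at least $\frac1{4\beta\mu}\ln\frac G{2\eps}-1$ communication rounds in the worst case over networks. For $\beta\mu\le1$ and large $G/\eps$, this matches Remark \ref{rem:known}.

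The term $\Lambda$ is also necessary. By \cite[Theorem 1]{ASS} there are absolute constants $c_1,c_2,c_3>0$ with the following property. If $\epsilon<c_3\mu^3/L^2$, every deterministic second order method started at $0$ needs $\Omega(\log\log(\mu^3/(L^2\epsilon)))$ calls to reach function error $\epsilon$ on some $f$. This $f$ satisfies \ref{A3}, has a $c_1\mu$-Lipschitz gradient, and has a minimizer of norm at most $c_2\mu/L$. It is admissible when $Q\ge c_1c_2$, and a gradient of norm at most $\eps$ implies function error at most $\eps^2/(2\mu)$. Hence, for large $Q$ and small $L\eps/\mu^2$, the worst case requires $\Omega(Q^{2/7}+\Lambda)$ calls at some node and $\Omega(Q^{1/3}+\Lambda)$ oracle rounds. These match Theorem \ref{th:main} with $\chi=0$.
\end{remark}

\section{Conclusions}

For personalized optimization, the $O(Q)$ damped phase of DINAS can be replaced by $O(Q^{2/7})$ evaluations per node in $O(Q^{1/3})$ rounds. Independence of the network, adaptivity, vector messages and the local quadratic rate are all retained. Both exponents are optimal for deterministic methods whose guarantees hold on all networks. For known constants and $\beta\mu\le1$, the same method is also optimal in communication in this sense.

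The results have some limits. DANTE solves convex subproblems over a ball exactly. These need no further oracle calls or messages, but they cost more arithmetic than the diagonal sweeps available in DINAS, and we have not tested the method numerically. The lower bounds do not cover randomized methods, and parts ii) and iii) of Theorem \ref{th:lower} use exponentially large trees. They leave room for better bounds that depend on $N$. Indeed, the Euclidean bound $N^{1/7}Q^{2/7}$ on oracle rounds is smaller than ours when $N\ll Q^{1/3}$. Likewise, the first order methods of \cite{Sadiev} need only about $\sqrt K$ communication rounds, up to logarithmic factors that involve $N$ when accuracy is required at every node. We leave open whether $Q^{2/7}$ oracle rounds, up to a power of $\log N$, suffice to reach the quadratic phase on every network.

\end{document}
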